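# The Price of Decentralized Viability Computation Under LTI Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods approximate the viability kernel by analyzing low-dimensional subsystems, each of which treats the others as worst-case disturbances. We study how much of the kernel such methods must lose. We consider $n$-dimensional linear time-invariant (LTI) systems with compact, convex, symmetric constraints whose infinite-horizon kernel has nonempty interior, and we allow a preliminary linear feedback. Suppose that the subsystems partition the coordinates, are unidirectionally coupled, and have dimension at most $k$, where $2\le k\le n/2$. We show that the worst-case loss in the best coordinates is then a scaling factor of $k^{\Theta(n/k)}$. We then show that overlap removes this obstruction. For every $\theta>0$, every such system has a decomposition into $O(n^{1+\theta})$ overlapping *two-dimensional* subsystems that recovers the kernel within a factor $O(n^{5+6/\theta})$. With $O(n^{2+\theta})$ subsystems the coupling can be made unidirectional. The constants depend only on $\theta$. No sparsity, spectral gap or separation of time scales is required.

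## 1 Introduction

A constrained system can be kept safe exactly when its state lies in the viability kernel [3]. Grid-based algorithms for this set have a cost exponential in the state dimension. A standard response is to split the system into small subsystems, analyze each separately, and assemble an under-approximation from the results.

Kaynama and Oishi [1] developed this approach for LTI systems. They use two Riccati equations to obtain unidirectionally coupled subsystems, and treat the upstream state as a disturbance to the downstream subsystem. Their transformation exists under conditions that favor two-time-scale systems. They leave open the quantification of the resulting loss, the conditioning of the transformation, and the search for other useful structures. Behind these questions is a more basic one: can decomposition avoid the curse of dimensionality for a general LTI system, or does it only exchange exponential cost for exponential conservatism?

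We give a worst-case answer for infinite-horizon kernels with nonempty interior, under compact, convex, symmetric constraints and with a preliminary linear feedback allowed. The contribution has two parts.

1. For unidirectionally coupled subsystems without overlap, the exchange is unavoidable (Section 3). With subsystems of dimension at most $k$, $2\le k\le n/2$, the optimal worst-case loss is $k^{\Theta(n/k)}$. The lower bound holds in all coordinates and for sets of any shape. It also applies to the finite-horizon scheme of [1].
2. With overlap, the exchange can be avoided (Section 4). An almost linear number of planar subsystems always suffices for a polynomial loss. The underlying matrix result is that every dissipative $n\times n$ matrix is, up to polynomial distortion, the restriction of a diagonally dominant matrix of size $O(n^{1+\theta})$.

Section 5 illustrates the separation. It also shows that a linear number of planar subsystems and a polynomial loss are both necessary.

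### 1.1 Related Work

Schur-based and Riccati-based decompositions appear in [2] and [1]. Projections and coupling disturbances are used for Hamilton–Jacobi reachability in [4, 5], and separable controlled invariant sets are synthesized in [6]. Error bounds for decomposed forward reachability with a given block structure are derived in [7]. We instead optimize over the decomposition and seek bounds that are uniform over the dynamics. We know of no earlier bounds of this kind.

Embedding a system in a larger one to obtain overlapping subsystems is the inclusion principle of Ikeda and Šiljak [8]. The relation $\Phi A=M\Phi$, with $M$ diagonally dominant, is the classical description of infinity-norm Lyapunov functions [9]. Complex and elliptic polytopes are studied in [10], and similarity to diagonally dominant matrices in [11]. Existence alone is easy over $\mathbb C$, since one can rescale a triangular form. What is new here is simultaneous polynomial control of size and distortion, independently of the spectrum.

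Li and Zhou [12] determined the sharp gap between transient peaks and quadratic Lyapunov bounds for autonomous systems, using semidefinite duality and the peak-gain argument of Boyd and Doyle [13]. We use the same tools for a crude normalization of controlled systems (Lemma 2), which we do not count as a contribution. Our lower bound uses a matrix closely related to the Toeplitz examples of Szehr and Zarouf [14]. The factor $\sqrt k$ lost per subsystem parallels their bound for Schäffer's problem, although our proof is different. Lemma 1 uses standard Blaschke-product estimates [15] and the cutoff argument of [16].

## 2 Problem Statement

Consider
$$\dot x=Ax+Bu,\qquad x(t)\in\mathcal K\subset\mathbb R^n,\quad u(t)\in\mathcal U\subset\mathbb R^p. \tag{1}$$
The viability kernel $\mathcal V$ is the set of initial states from which some measurable input satisfies both constraints for all $t\ge0$.

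**Assumption 1.** The sets $\mathcal K$ and $\mathcal U$ are compact, convex, symmetric about the origin, and have nonempty interior. The matrix $B$ has full column rank ($p=0$ is allowed). The kernel $\mathcal V$ has nonempty interior.

The last condition holds, for example, if $(A,B)$ is stabilizable. The kernel is compact, convex and symmetric, and viable trajectories remain in it [3].

**Definition 1 (Decomposition).** A *decomposition* of (1) into $N$ subsystems consists of a feedback matrix $F$, an injective linear map $T=(T_1,\dots,T_N)$ with $T_i:\mathbb R^n\to\mathbb R^{k_i}$, a block matrix $M=[M_{ij}]$ with $T(A+BF)=MT$, and nonempty compact sets $\mathcal P_i\subset\mathbb R^{k_i}$, such that:

(a) each $\mathcal P_i$ is invariant under $\dot z_i=M_{ii}z_i+\sum_{j\ne i}M_{ij}v_j$ for all measurable disturbances $v_j(t)\in\mathcal P_j$;

(b) the set $\mathcal P:=\{x: T_ix\in\mathcal P_i\text{ for all }i\}$ satisfies $\mathcal P\subseteq\mathcal K$ and $F\mathcal P\subseteq\mathcal U$.

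Its *width* is $\max_i k_i$ and its *loss* is $\inf\{\lambda>0:\mathcal V\subseteq\lambda\mathcal P\}$. It is *disjoint* if $T$ is invertible, and *overlapping* otherwise. It is a *cascade* if $M$ is block lower triangular.

Every decomposition satisfies $\mathcal P\subseteq\mathcal V$. Indeed, solve $\dot z=Mz$ by Picard iteration, starting from the constant function and using each iterate as the disturbance for the next. By (a), all iterates stay in $\prod_i\mathcal P_i$, and so does their limit.

**Remark 1.** The structure in [1] is a disjoint cascade in which the first subsystem keeps the input and the others have none. We allow feedback because an unstable subsystem without input has no bounded invariant set with interior. Our lower bound covers both conventions. As in [1], it is the set computation that is decentralized. The controller may use the whole state.

**Problem 1.** (i) Determine $\Lambda(n,k)$, the supremum over systems satisfying Assumption 1 of the infimal loss of a disjoint cascade of width at most $k$. (ii) Find a structure for which bounded width, polynomial size and polynomial loss can always be achieved together.

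### 2.1 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal B$ for the Euclidean unit ball. A matrix $A$ is *dissipative* if $A+A^*\preceq0$. In that case $\|e^{tA}\|\le1$ for $t\ge0$, and $\|(s-A)^{-1}\|\le1/\operatorname{Re}s$ for $\operatorname{Re}s>0$. The *decay rate* of an eigenvalue $\lambda$ is $-\operatorname{Re}\lambda$.

The next two lemmas are proved in the Appendix.

**Lemma 1.** Let $A$ be a dissipative $d\times d$ matrix.

(a) $A$ is the orthogonal direct sum of a skew-adjoint matrix and a Hurwitz matrix. The splitting is real if $A$ is real.

(b) If $\alpha=-\operatorname{Re}\lambda>0$, then $b_\lambda(A):=(A-\lambda)(A+\bar\lambda)^{-1}$ is a contraction, and $I-b_\lambda(A)=2\alpha(-\bar\lambda-A)^{-1}$.

(c) If all decay rates are at least $a>0$, then $\|(s-A)^{-1}\|\le 2d/a$ for $\operatorname{Re}s\ge0$, and $\|e^{tA}\|\le 2\pi d/(at)$ for $t>0$.

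(d) If $GG^*\preceq-(A+A^*)$ and $J^*J\preceq-(A+A^*)$, then
$$\int_0^\infty\|e^{tA}G\|_F^2\,dt\le d,\qquad \int_0^\infty\|Je^{tA}G\|\,dt\le 2d.$$

**Lemma 2 (Normalization).** Under Assumption 1 there are a feedback $F$ and state coordinates in which $A+BF$ is dissipative and
$$\mathcal B\subseteq\mathcal K,\qquad F\mathcal B\subseteq\mathcal U,\qquad \mathcal V\subseteq 3n^{5/2}\mathcal B.$$

## 3 Disjoint Cascades

### 3.1 Why a Change of Coordinates Alone Is Insufficient

Let $S$ be the shift, $Se_j=e_{j+1}$ for $j<n$ and $Se_n=0$, and take
$$A=(S-I)(S+I)^{-1},\qquad \mathcal K=\mathcal B. \tag{2}$$
For $x=(S+I)y$ we have $x^TAx=\|Sy\|^2-\|y\|^2\le0$. Thus $A$ is dissipative. The viability kernel is therefore $\mathcal B$ for every horizon, every $B$, and every $\mathcal U\ni0$.

We first need an inequality for polynomials. Put $g(1)=3/2$ and $g(j)=\sqrt{4j/3}$ for $j\ge2$.

**Lemma 3.** Every real polynomial $f$ of degree less than $j$ satisfies
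$$|f^{(j-1)}|\le\frac{2^j}{g(j)}\int_0^{2j}|f(t)|e^{-t}\,dt.$$

*Proof.* For $j=1$ this follows from $1-e^{-2}>3/4$. For $j\ge2$ we may assume that $f$ is monic of degree $j-1$. Let $\omega(t)=1/(\pi\sqrt{t(2j-t)})$ be the equilibrium density of $[0,2j]$. Its mean is $j$. Moreover, $\int\log|t-\zeta|\,\omega(t)\,dt\ge\log(j/2)$ for all $\zeta\in\mathbb C$, with equality on $[0,2j]$ [17]. In particular $\int\omega\log(1/\omega)=\log(\pi j/2)$. Jensen's inequality gives
$$\int_0^{2j}|f|e^{-t}\,dt\ge\exp\int_0^{2j}\omega\log\frac{|f|e^{-t}}{\omega}\,dt\ge\pi\Big(\frac{j}{2e}\Big)^j.$$
Now use $f^{(j-1)}=(j-1)!\le e\,j^{j-1/2}e^{-j}$ and $(e/\pi)^2<3/4$. ∎

The next theorem allows time-varying sets and imposes no dynamics on the first block.

**Theorem 1 (Exponential Loss).** Let $2\le k<n$ and $\tau\ge2n$, and let $A$ be given by (2). Let $T$ be any invertible matrix such that $M=TAT^{-1}$ is block lower triangular, with diagonal blocks of sizes $k_1,\dots,k_N\le k$. Suppose that nonempty sets $\mathcal P_i(t)$, $t\in[0,\tau]$, satisfy:

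(i) $T^{-1}\prod_i\mathcal P_i(t)\subseteq\mathcal B$;

(ii) $\mathcal P_i(t)$ is nondecreasing in $t$ for $i<N$;

(iii) for $i\ge2$, a solution of $\dot z_i=M_{ii}z_i+\sum_{j<i}M_{ij}v_j$, with measurable $v_j(t)\in\mathcal P_j(t)$, that lies in $\mathcal P_i(s)$ at time $s$ lies in $\mathcal P_i(t)$ at every $t\in[s,\tau]$.

If $\mathcal B\subseteq\lambda\,T^{-1}\prod_i\mathcal P_i(0)$ with $\lambda>0$, then $\lambda\ge(4k/3)^{(n-k)/(2k)}$.

*Proof.* The matrix $D:=A+I=2S(S+I)^{-1}$ is similar to a single nilpotent Jordan block, and
$$D^{n-k_1}e_{k_1}=2^{n-k_1}e_n. \tag{3}$$
Put $D_i=M_{ii}+I$, so that $D_i^{k_i}=0$. The subspace $\ker T_1$ is $D$-invariant and has dimension $n-k_1$. It therefore equals $\operatorname{span}(e_{k_1+1},\dots,e_n)$ and contains $De_{k_1}$. Hence $y_1:=T_1e_{k_1}$ satisfies $D_1y_1=0$.

Expand $(M+I)^{n-k_1}Te_{k_1}$ as a sum over paths through the blocks. A nonzero path takes no step inside block 1 and at most $k_i-1$ steps inside block $i$. To have length $n-k_1$, it must start in block 1, visit every block, and take exactly $k_i-1$ steps inside each block $i\ge2$. Thus
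$$TD^{n-k_1}e_{k_1}=(0,\dots,0,y_N),\qquad y_i:=D_i^{k_i-1}M_{i,i-1}\,y_{i-1}. \tag{4}$$

Let $\mathcal Q_i(t)$ be the closed convex hull of $\frac12(\mathcal P_i(t)-\mathcal P_i(t))$. Put $t_1=0$ and $t_i=t_{i-1}+2k_i$, so that $t_N\le\tau$. We claim that, for $i\ge2$,
$$D_i^{k_i-1}M_{i,i-1}\,\mathcal Q_{i-1}(t_{i-1})\subseteq\frac{2^{k_i}}{g(k_i)}\,\mathcal Q_i(t_i). \tag{5}$$
By convexity it suffices to consider $v=(v'-v'')/2$ with $v',v''\in\mathcal P_{i-1}(t_{i-1})$.

Run two trajectories of subsystem $i$ on $[t_{i-1},t_i]$ from the same point of $\mathcal P_i(t_{i-1})$. Let $v_{i-1}$ switch between $v'$ and $v''$ in opposite ways for the two trajectories, and give the other disturbances common constant values. This is admissible by (ii). Taking half the difference of the endpoints and using (iii), we obtain
$$\int_0^{2k_i}\sigma(t)\,e^{tM_{ii}}M_{i,i-1}v\,dt\in\mathcal Q_i(t_i)$$
for every measurable $\sigma$ with values $\pm1$. For any row vector $\psi$ it follows that
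$$\int_0^{2k_i}|\psi e^{tD_i}M_{i,i-1}v|\,e^{-t}\,dt\le\max_{z\in\mathcal Q_i(t_i)}\psi z.$$
The function $\psi e^{tD_i}M_{i,i-1}v$ is a polynomial of degree less than $k_i$. Its derivative of order $k_i-1$ is $\psi D_i^{k_i-1}M_{i,i-1}v$. Lemma 3 now proves (5).

Since $\pm e_{k_1}\in\mathcal B$, we have $y_1\in\lambda\mathcal Q_1(0)$. By (i), $T^{-1}\prod_i\mathcal Q_i(t_N)\subseteq\mathcal B$, and every $\mathcal Q_i$ contains zero. Equations (3)–(5) therefore give
$$2^{n-k_1}\le\lambda\prod_{i\ge2}\frac{2^{k_i}}{g(k_i)},\qquad\text{that is,}\qquad\lambda\ge\prod_{i\ge2}g(k_i).$$
Finally, $(\log g(j))/j$ is decreasing: check $j=1,2,3$ directly and differentiate for $j\ge3$. Hence $\lambda\ge g(k)^{(n-k_1)/k}\ge g(k)^{(n-k)/k}$. ∎

**Remark 2.** The scheme of [1, Theorem 2], run on any product set contained in $T\mathcal K$, satisfies (i)–(iii). Here $\mathcal P_1(t)$ and $\mathcal P_2(t)$ are the viability and invariance kernels over the remaining horizon. The same holds for recursive versions whose intermediate sets are nested. Theorem 1 puts no restriction on the input of the first subsystem, so it includes the controllable case $B=e_1$. No improvement in the choice of transformation can avoid this loss.

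### 3.2 A Matching Construction

**Theorem 2 (Price of a Disjoint Cascade).** For $2\le k<n$,
$$(4k/3)^{(n-k)/(2k)}\le\Lambda(n,k)\le21\,n^3(2k+1)^{n/(k-1)}.$$
In particular, $\Lambda(n,k)=k^{\Theta(n/k)}$ uniformly for $2\le k\le n/2$.

*Proof.* For the lower bound, apply Theorem 1 with $p=0$ and constant sets.

For the upper bound, use Lemma 2 and split $A+BF$ by Lemma 1(a). The skew part consists of uncoupled blocks of size at most two. We assign each its unit ball.

Put the Hurwitz part $M$ in real lower Schur form, with the decay rates in increasing order. Merge consecutive diagonal blocks into $m$ blocks of size at most $k$, all but the last of size at least $k-1$. Then $m-1\le n/(k-1)$. Write $M+M^T=-GG^T$, and let $G_i$ be the block rows of $G$. Triangularity gives
$$\dot z_i=M_{ii}z_i-G_iw_i,\qquad w_i=\sum_{j<i}G_j^Tz_j,\qquad M_{ii}+M_{ii}^T=-G_iG_i^T.$$

Let $\mathcal R_i$ be the closure of $\{\int_0^\infty e^{tM_{ii}}G_iw(t)\,dt:\|w(t)\|\le1\}$. Define
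$$\mathcal P_i=\mathcal B+\rho_i\mathcal R_i,\qquad\rho_1=0,\qquad\rho_{i+1}=(2k+1)\rho_i+\|G_i\|.$$
The set $\mathcal P_i$ is invariant whenever $\|w_i(t)\|\le\rho_i$. By Lemma 1(d), $\|G_i^Tz\|\le\|G_i\|+2k\rho_i$ on $\mathcal P_i$. By induction, $\|w_i\|\le\rho_i$ whenever the upstream states lie in their sets. This proves Definition 1(a).

Let $a_i$ be the least decay rate of $M_{ii}$. For $j<i$ the ordering gives $\|G_j\|^2\le-2\operatorname{tr}M_{jj}\le2ka_i$. Hence
$$\rho_i\le\sqrt{a_i/(2k)}\,(2k+1)^{i-1}.$$
For $\tau_i=4\pi k/a_i$, Lemma 1(c) gives $\|e^{\tau_iM_{ii}}\|\le1/2$. By Lemma 1(d) and the Cauchy–Schwarz inequality, the radius of $\mathcal R_i$ is at most
$$2\int_0^{\tau_i}\|e^{tM_{ii}}G_i\|\,dt\le2\sqrt{k\tau_i}=4k\sqrt{\pi/a_i}.$$
So $\mathcal P_i$ has radius at most $(1+2\sqrt{2\pi k})(2k+1)^{i-1}$.

Summing squares, the full product contains $\mathcal B$ and has radius at most $7\sqrt n\,(2k+1)^{n/(k-1)}$. Divide all sets by this number and apply Lemma 2. The last assertion follows from $\log n=O((n/k)\log k)$. ∎

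Consequently, for fixed $c>0$ and large $n$, a disjoint cascade can guarantee loss $n^c$ only if its width is at least $n/(4c+1)$. The cost of gridding such a subsystem is still exponential in $n$.

## 4 The Overlapping Transformation

We now let $T$ have more rows than columns, and represent a planar subsystem by one complex coordinate. Call $M\in\mathbb C^{N\times N}$ *diagonally dominant* if
$$\operatorname{Re}M_{jj}+\sum_{l\ne j}|M_{jl}|\le0\qquad\text{for all }j. \tag{6}$$

**Theorem 3 (Diagonally Dominant Expansion).** For every $\theta>0$ there is a constant $C_\theta$ with the following property. For every dissipative $A\in\mathbb C^{n\times n}$ there are $N\le C_\theta n^{1+\theta}$, a matrix $\Phi\in\mathbb C^{N\times n}$, and a diagonally dominant $M$ such that
$$\Phi A=M\Phi,\qquad\|x\|\le\|\Phi x\|_\infty\le C_\theta n^{5/2+6/\theta}\|x\|\quad\text{for all }x\in\mathbb C^n.$$
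If $N\le C_\theta n^{2+\theta}$ is allowed, $M$ can also be taken lower triangular.

The proof builds lists of scalar subsystems that bound the present state by the state at a later time. Advancing time by a large factor costs almost linearly many subsystems and a polynomial loss. If the decay rates are polynomially comparable, a bounded number of advances reaches a time at which the state is negligible. A final step reduces arbitrary spectra to this case.

### 4.1 Reductions Between Seminorms

**Definition 2 (Reduction).** Fix $A$, and let $f,g$ be seminorms on its state space. We write $f\rightsquigarrow g$ if there are row vectors $\varphi_1,\dots,\varphi_N$ and numbers $\mu_j$ with $\operatorname{Re}\mu_j\le0$ such that, for all $x$ and $j$,
$$|\varphi_j(A-\mu_j)x|\le|\operatorname{Re}\mu_j|\max\{g(x),|\varphi_1x|,\dots,|\varphi_{j-1}x|\}, \tag{7}$$
$$f(x)\le\max\{g(x),|\varphi_1x|,\dots,|\varphi_Nx|\}. \tag{8}$$

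We keep track of the number of rows and of their norms. The following rules are immediate.

- If $f\le g$ pointwise, then $f\rightsquigarrow g$ with no rows.
- If $f\rightsquigarrow g$ and $g\rightsquigarrow h$, then $f\rightsquigarrow h$. List the rows of the second reduction first.
- If $f\rightsquigarrow g$ and $f'\rightsquigarrow g'$, then $\max(f,f')\rightsquigarrow\max(g,g')$. Concatenate the lists.
- If $f\rightsquigarrow g$ and $c>0$, then $cf\rightsquigarrow cg$, with rows $c\varphi_j$.
- If $YA=A'Y$ and $f\rightsquigarrow g$ for $A'$, then $f\circ Y\rightsquigarrow g\circ Y$ for $A$, with rows $\varphi_jY$.

**Lemma 4.** If $A\in\mathbb C^{d\times d}$ is dissipative, then $\|x\|\rightsquigarrow0$ with $d$ rows of norm at most $3^d\sqrt d$. If $A$ is skew-adjoint, rows of norm $\sqrt d$ suffice.

*Proof.* Take a lower Schur form with decay rates $\alpha_1\le\dots\le\alpha_d$. Dissipativity gives $|A_{jl}|\le2\sqrt{\alpha_j\alpha_l}\le2\alpha_j$ for $l<j$. Put $\varphi_jx=3^{d-j}\sqrt d\,x_j$ and $\mu_j=A_{jj}$. Then (7) follows from $2\sum_{l<j}3^{l-j}\le1$, and (8) is clear. In the skew-adjoint case the Schur form is diagonal, and the powers of 3 can be omitted. ∎

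### 4.2 Advancing Time

The following lemma is the central step. Its bounds involve neither $\|A\|$ nor the eigenvalues of $A$.

**Lemma 5 (Time Advance).** For each integer $q\ge2$ there is a constant $C_q\ge1$ with the following property. Let $A\in\mathbb C^{d\times d}$ be dissipative, let $\tau>0$, and let $R,r\ge1$ be integers. Put $\Gamma=C_q\,r\sqrt d$. Then
$$\|e^{\tau A}x\|\rightsquigarrow\Gamma\max\{\|e^{R\tau A}x\|,\ r^{-q}\|x\|\}$$
with at most $4q^2dR^2r^4$ rows, each of norm at most $\Gamma$.

*Proof.* Replacing $A$ by $\tau A$, we may assume $\tau=1$.

*Step 1: a few narrow-band measurements suffice.* Fix a smooth real function $w$, compactly supported in $(0,1)$, with $\int w^2=1$. For $\nu\in\mathbb Z$ define
$$A_\nu=A-2\pi\mathrm i\nu,\qquad W_\nu=\int_0^1w(t)e^{tA_\nu}\,dt,\qquad G_\nu=(I-A_\nu)^{-1},\qquad H_\nu=(I-A_\nu)^qW_\nu.$$
By integration by parts, multiplying $W_\nu$ by $A_\nu$ replaces $w$ by $-w'$. Together with Parseval's identity, this gives a constant $c_q\ge1$, depending only on $q$, such that
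$$\|W_\nu A_\nu^j\|\le c_q\quad(0\le j<2q),\qquad\sum_\nu\|H_\nu x\|^2\le c_q^2\|x\|^2. \tag{9}$$
Since $\|e^{tA}x\|$ is nonincreasing, we also have
$$\|e^Ax\|^2\le\int_0^1w(t)^2\|e^{tA}x\|^2\,dt=\sum_\nu\|W_\nu x\|^2. \tag{10}$$

The matrices $G_\nu$ are the Fourier coefficients on $[0,1]$ of $t\mapsto\sum_{l\ge0}e^{(t+l)(A-I)}$. This function has Frobenius norm at most $\sqrt d\,e^{-t}/(1-e^{-1})$. Hence $\sum_\nu\|G_\nu\|_F^2\le2d$.

Let $d_\nu$ be the number of singular values of $G_\nu$ exceeding $1/r$. Then $\sum_\nu d_\nu\le2dr^2$. Choose $E_\nu$ with $\|E_\nu\|\le1/r$ and $\operatorname{rank}(G_\nu-E_\nu)=d_\nu$. By telescoping, $G_\nu^q-E_\nu^q$ has rank at most $qd_\nu$. For each vector $u$ in an orthonormal basis of its range, form the row $\psi=u^*W_\nu$. Let $\Psi$ be the collection of these rows over all $\nu$, so that
$$|\Psi|\le\Delta:=2qdr^2.$$

Because $W_\nu=G_\nu^qH_\nu$, the component of $W_\nu x$ orthogonal to that range has norm at most $r^{-q}\|H_\nu x\|$. By (9) and (10),
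$$\|e^Ax\|^2\le\sum_{\psi\in\Psi}|\psi x|^2+c_q^2r^{-2q}\|x\|^2.$$
Therefore
$$\|e^Ax\|\le2\max\Big\{\sqrt\Delta\,\max_{\psi\in\Psi}|\psi x|,\ c_qr^{-q}\|x\|\Big\}. \tag{11}$$

*Step 2: each measurement is carried forward by a short list of subsystems.* Fix $\psi\in\Psi$ with frequency index $\nu$. Put
$$\eta=\frac1{2Rr},\qquad h=\frac\eta r,\qquad\ell=2R^2r^2,$$
so that $\ell h=R$ and $\ell\eta^2=1/2$. For $0\le l\le\ell$ and $0\le j<2q$, define
$$\varphi_{l,j}=(1-\eta^2)^{-l}\,\psi\,(A_\nu/r)^je^{lhA_\nu}.$$
Bernoulli's inequality gives $(1-\eta^2)^{-l}\le2$. By (9),
$$\|\varphi_{l,j}\|\le2c_qr^{-j},\qquad|\varphi_{\ell,j}x|\le2c_q\|e^{RA}x\|. \tag{12}$$

Taylor's formula reads
$$e^{hA_\nu}=\sum_{i<q}\frac{(hA_\nu)^i}{i!}+\frac{(hA_\nu)^q}{q!}E,\qquad E=q\int_0^1(1-t)^{q-1}e^{thA_\nu}\,dt,$$
where $\|E\|\le1$. Since $hA_\nu=\eta A_\nu/r$, for $l<\ell$ and $j<q$ we obtain
$$\varphi_{l,j}(I+hA_\nu)=(1-\eta^2)\varphi_{l+1,j}-\sum_{i=2}^{q-1}\frac{\eta^i}{i!}\varphi_{l,j+i}-\frac{\eta^q}{q!}\varphi_{l,j+q}E. \tag{13}$$
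The absolute values of the scalar coefficients on the right sum to at most $1-\eta^2+(e-2)\eta^2\le1$.

List the rows $\varphi_{l,j}$ with $l<\ell$ and $j<q$, in decreasing order of $l$ and then in decreasing order of $j$. Each row on the right of (13) either occurs earlier in this list, or has first index $\ell$, or has second index at least $q$. In the last two cases (12) bounds its value at $x$ by
$$g(x):=2c_q\max\{\|e^{RA}x\|,\ r^{-q}\|x\|\}.$$
The same bound holds for $|\varphi_{l,j+q}Ex|$.

For $\mu=2\pi\mathrm i\nu-1/h$ we have $A-\mu=(I+hA_\nu)/h$. Thus (13) implies (7). Since $\varphi_{0,0}=\psi$, we have shown that $|\psi x|\rightsquigarrow g(x)$ with $q\ell$ rows of norm at most $2c_q$.

Combine these reductions over $\Psi$, multiply by $2\sqrt\Delta$, and use (11). There are at most $\Delta q\ell=4q^2dR^2r^4$ rows, and we may take $\Gamma=4c_q\sqrt\Delta$. ∎

### 4.3 One Band of Time Scales

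From now on, $C$ and $n_0$ denote constants depending only on $\theta$.

**Lemma 6.** Let $n\ge n_0$. Suppose that $A$ is dissipative, has dimension $d\le n$, and has all decay rates in $[a,64n^4a]$ for some $a>0$. Then $\|x\|\rightsquigarrow\|x\|/(8n)$ with at most $Cdn^\theta$ rows of norm at most $Cn^{3/2+6/\theta}$.

*Proof.* Put $s=\lfloor12/\theta\rfloor+1$, so that $12/s<\theta$. Choose $\varepsilon\in(0,1/s]$ and then an integer $q\ge2$ such that
$$\frac{12+2\varepsilon}{s}+4\varepsilon\le\theta,\qquad\varepsilon q\ge3+\frac6\theta.$$
These choices depend only on $\theta$. Set
$$R=\lceil n^{(6+\varepsilon)/s}\rceil,\qquad r=\lceil n^\varepsilon\rceil,\qquad\tau=\frac1{128n^5a}.$$

The matrix $-(A+A^*)/2$ is positive semidefinite and has trace at most $64n^5a$. Hence $\|e^{\tau A}x\|\ge e^{-1/2}\|x\|\ge\|x\|/2$. Applying Lemma 5 at the times $\tau,R\tau,\dots,R^{s-1}\tau$ gives
$$\|x\|\rightsquigarrow2\Gamma^s\max\{\|e^{R^s\tau A}x\|,\ r^{-q}\|x\|\}. \tag{14}$$
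The number of rows is at most $4sq^2dR^2r^4\le Cdn^\theta$. Their norms are at most
$$2\Gamma^s\le Cn^{s/2+s\varepsilon}\le Cn^{3/2+6/\theta}.$$

Divide the time $R^s\tau$ into $q$ equal parts and apply Lemma 1(c) to each. This yields
$$\|e^{R^s\tau A}\|\le\Big(\frac{2\pi nq}{aR^s\tau}\Big)^q\le(256\pi q)^qn^{-\varepsilon q}.$$
The right side of (14) is therefore at most $Cn^{3/2+6/\theta-\varepsilon q}\|x\|\le Cn^{-3/2}\|x\|$. For $n\ge n_0$ this is at most $\|x\|/(8n)$. ∎

### 4.4 Arbitrary Time Scales

We cannot iterate Lemma 5 across an arbitrary range of decay rates, because its losses would multiply. Instead we treat overlapping bands of the spectrum in parallel.

**Proposition 1.** For $n\ge n_0$, every dissipative $A\in\mathbb C^{n\times n}$ admits a reduction $\|x\|\rightsquigarrow\|x\|/2$ with at most $Cn^{1+\theta}$ rows of norm at most $Cn^{5/2+6/\theta}$.

*Proof.* Let $Y_*$ be the orthogonal projection onto the skew-adjoint part in Lemma 1(a). Put $\gamma=8n^2$. For $j\in\mathbb Z$, let *band $j$* consist of the eigenvalues with decay rate in $[\gamma^j,\gamma^{j+1})$, counted with algebraic multiplicity. Let $n_j$ be their number. Let $\mathcal S_j$ be the sum of the generalized eigenspaces of all bands $i\ge j$.

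Define the commuting contractions
$$\beta_j=\prod_{\lambda\in\text{band }j}b_\lambda(A),$$
and put $y_j=\big(\prod_{i<j}\beta_i\big)(I-Y_*)x$. Since $\beta_i$ annihilates the generalized eigenspaces of band $i$, we have $y_j\in\mathcal S_j$. Also $\|y_j\|\le\|x\|$, and telescoping gives
$$x=Y_*x+\sum_{j:\,n_j>0}(I-\beta_j)y_j. \tag{15}$$

For each nonempty band $j$, let $\mathcal H_j$ be the orthogonal complement of $\mathcal S_{j+2}$ in $\mathcal S_j$. Let $Y_jx$ be the orthogonal projection of $y_j$ onto $\mathcal H_j$, and let $A^{(j)}$ be the compression of $A$ to $\mathcal H_j$. The spaces $\mathcal S_j$ and $\mathcal S_{j+2}$ are invariant, so
$$Y_jA=A^{(j)}Y_j,\qquad\|Y_j\|\le1.$$
The matrix $A^{(j)}$ is dissipative, and its eigenvalues are those of bands $j$ and $j+1$. It therefore satisfies the hypotheses of Lemma 6. Moreover $\sum_j\dim\mathcal H_j\le2n$.

For $\lambda$ in band $j$, Lemma 1(b), (c) applied on $\mathcal S_{j+2}$ gives
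$$\big\|(I-b_\lambda(A))|_{\mathcal S_{j+2}}\big\|\le2\gamma^{j+1}\frac{2n}{\gamma^{j+2}}=\frac1{2n}.$$
Hence $I-\beta_j$ has norm at most $n_j/(2n)$ on $\mathcal S_{j+2}$, and at most 2 everywhere. The vector $y_j-Y_jx$ lies in $\mathcal S_{j+2}$ and has norm at most $\|x\|$. So (15) yields
$$\|x\|\le\|Y_*x\|+2\sum_j\|Y_jx\|+\tfrac12\|x\|.$$
At most $n$ of the maps $Y_*,Y_j$ are nonzero. Consequently
$$\|x\|\le4n\max\Big\{\|Y_*x\|,\ \max_j\|Y_jx\|\Big\}.$$

Lemma 4 gives $\|Y_*x\|\rightsquigarrow0$ with at most $n$ rows of norm at most $\sqrt n$. Lemma 6 gives $\|Y_jx\|\rightsquigarrow\|Y_jx\|/(8n)\le\|x\|/(8n)$. Combine these reductions and multiply by $4n$. ∎

*Proof of Theorem 3.* We use the following form of the Hahn–Banach theorem. If $|\psi x|\le c\max_l|\varphi_lx|$ for all $x$, then $\psi=\sum_lc_l\varphi_l$ with $\sum_l|c_l|\le c$.

Let $n\ge n_0$, and let $\Phi$ have the rows supplied by Proposition 1. By (8), $\|x\|\le\max\{\|x\|/2,\|\Phi x\|_\infty\}$, so $\|x\|\le\|\Phi x\|_\infty$. Then (7) gives
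$$|\varphi_j(A-\mu_j)x|\le|\operatorname{Re}\mu_j|\,\|\Phi x\|_\infty.$$
Hence $\varphi_j(A-\mu_j)=\sum_lc_{jl}\varphi_l$ with $\sum_l|c_{jl}|\le|\operatorname{Re}\mu_j|$. The matrix $M=\operatorname{diag}(\mu_j)+[c_{jl}]$ satisfies (6) and $\Phi A=M\Phi$. The upper bound on $\|\Phi x\|_\infty$ is the bound on the row norms.

For the triangular version, apply Proposition 1 $3n$ times and then Lemma 4:
$$\|x\|\rightsquigarrow8^{-n}\|x\|\rightsquigarrow0.$$
This uses at most $Cn^{2+\theta}$ rows. The rows of the last step have norm at most $8^{-n}3^n\sqrt n\le1$, so the norm bound is unchanged. Now $g=0$ in (7) and (8), and $[c_{jl}]$ can be chosen strictly lower triangular.

For $n<n_0$, apply the same argument to the reduction of Lemma 4 and enlarge $C_\theta$. ∎

### 4.5 Viability in the Expanded Coordinates

**Theorem 4 (Main Decentralization Result).** For every $\theta>0$ there is a constant $C_\theta$ such that every system satisfying Assumption 1 has:

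(a) a decomposition of width 2 with at most $C_\theta n^{1+\theta}$ subsystems and loss at most $C_\theta n^{5+6/\theta}$;

(b) a cascade of width 2 with at most $C_\theta n^{2+\theta}$ subsystems and the same bound on the loss.

In both cases the subsystems may overlap, and every $\mathcal P_j$ is the unit disc.

*Proof.* Use Lemma 2, and apply Theorem 3 to $A+BF$ acting on $\mathbb C^n$. Identify $\mathbb C$ with $\mathbb R^2$ and put $T_jx=\varphi_jx$. Consider subsystem $j$ with disturbances $|v_l|\le1$. Whenever $|z_j|\ge1$, (6) gives
$$\tfrac12\tfrac{d}{dt}|z_j|^2\le|z_j|\Big(|z_j|\operatorname{Re}M_{jj}+\sum_{l\ne j}|M_{jl}|\Big)\le0.$$
So the unit disc is invariant, which proves Definition 1(a).

Let $L=Cn^{5/2+6/\theta}$ be the distortion bound in Theorem 3. The set $\mathcal P=\{x\in\mathbb R^n:\|\Phi x\|_\infty\le1\}$ satisfies $L^{-1}\mathcal B\subseteq\mathcal P\subseteq\mathcal B$. Lemma 2 gives Definition 1(b) and $\mathcal V\subseteq3n^{5/2}L\,\mathcal P$. ∎

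**Remark 3.** Suppose that $\mathcal K_0\subseteq\mathcal K\subseteq\sigma\mathcal K_0$ and $\mathcal U_0\subseteq\mathcal U\subseteq\sigma\mathcal U_0$, where the system with constraints $\mathcal K_0,\mathcal U_0$ satisfies Assumption 1. The sets $\mathcal K$ and $\mathcal U$ need not be convex or symmetric. Then the upper bounds of Theorems 2 and 4 hold with an extra factor $\sigma$, because the kernel scales with the constraints.

## 5 Examples

### 5.1 The Effect of Overlap

Consider (2) with no input, so that feedback plays no role. By Theorem 1, every disjoint cascade of width 2 has loss at least $(8/3)^{(n-2)/4}$. Since $\mathcal V=\mathcal B$, no normalization is needed, and Theorem 3 gives an overlapping cascade of width 2 with $O(n^{2+\theta})$ subsystems and loss $O(n^{5/2+6/\theta})$. Both decompositions are unidirectional, and both treat coupling as a worst-case disturbance. The exponential gap is due to overlap alone.

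### 5.2 Limits of Planar Decompositions

**Proposition 2.** Let $n\ge3$, $A=0$, $p=0$ and $\mathcal K=\mathcal B$. Every decomposition of width at most 2 has $N\ge n/2$ and loss at least $\sqrt{(n-2)/(2\log N)}$.

*Proof.* The first bound follows from injectivity of $T$. Suppose $\mathcal B\subseteq\lambda\mathcal P$. Let $\Pi_i$ be the orthogonal projection onto a plane containing the row space of $T_i$. If $\|\Pi_ix\|\le1/\lambda$ for all $i$, then $T_ix=T_i\Pi_ix\in\mathcal P_i$ for all $i$, and so $x\in\mathcal P$.

For a uniformly random unit vector $y$ and $0<\sigma<1$,
$$\Pr(\|\Pi_iy\|^2>\sigma)=(1-\sigma)^{(n-2)/2}<e^{-\sigma(n-2)/2}.$$
For $\sigma\ge1$ the probability is zero. Taking $\sigma=2\log N/(n-2)$, the union bound gives a unit vector $y$ with $\|\Pi_iy\|^2\le\sigma$ for all $i$. Then $y/(\lambda\sqrt\sigma)\in\mathcal P\subseteq\mathcal B$, so $\lambda\ge\sigma^{-1/2}$. ∎

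The number of subsystems in Theorem 4(a) is thus optimal up to the factor $n^\theta$. With polynomially many planar subsystems, the worst-case loss cannot be smaller than a power of $n$.

## 6 Conclusions and Future Work

Under Assumption 1, disjoint cascades of width $k$, $2\le k\le n/2$, have optimal worst-case loss $k^{\Theta(n/k)}$. They cannot combine small subsystems with polynomial conservatism. Overlapping decompositions can: an almost linear number of planar subsystems suffices, uniformly over the dynamics.

These are worst-case existence results. The constants and exponents in Theorem 4 are large, and we do not propose the construction as a practical algorithm. The centralized ellipsoid of Lemma 2 has a better guarantee. The content of Theorem 4 is that a polynomial guarantee survives when invariance must be established two dimensions at a time.

Three questions remain. The first is the best exponent of the loss, and whether it must grow as $\theta\to0$. The second is whether the number of subsystems in the cascade version can be made almost linear. The third concerns disjoint decompositions with bidirectional coupling, which neither Theorem 1 nor Theorem 4 settles. In particular, we do not know whether Theorem 3 holds with $N=n$ and some polynomial distortion.

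## Appendix

*Proof of Lemma 1.* (a) If $Av=\mathrm i\omega v$, then $v^*(A+A^*)v=0$. Semidefiniteness gives $A^*v=-\mathrm i\omega v$. The span of these eigenvectors therefore reduces $A$, and $A$ is skew-adjoint on it. On its orthogonal complement $A$ has no imaginary eigenvalue. For real $A$ the span is closed under conjugation.

(b) We have $\|(A-\lambda)x\|^2-\|(A+\bar\lambda)x\|^2=4\alpha\operatorname{Re}x^*Ax\le0$. The formula for $I-b_\lambda(A)$ is a direct calculation.

(c) Let $s$ be imaginary, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues, with decay rates $\alpha_j$. Since $|b_{\lambda_j}(s)|=1$, the matrices $K_j=b_{\lambda_j}(A)/b_{\lambda_j}(s)$ are contractions. Their product is zero by the Cayley–Hamilton theorem. Thus $I=\sum_jK_1\cdots K_{j-1}(I-K_j)$. By (b) and the resolvent identity,
$$\|(I-K_j)(s-A)^{-1}\|=\frac{2\alpha_j}{|\bar\lambda_j+s|}\,\|(-\bar\lambda_j-A)^{-1}\|\le\frac2{\alpha_j}.$$
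Summing proves the resolvent bound on the imaginary axis. The maximum principle extends it to $\operatorname{Re}s\ge0$.

Next let $y(\rho)=\sin(\pi\rho/t)e^{\rho A}x$ on $[0,t]$, extended by zero. On $[0,t]$ we have $y'-Ay=(\pi/t)\cos(\pi\rho/t)e^{\rho A}x$. Plancherel's theorem and the monotonicity of $\|e^{\rho A}x\|$ give
$$\sqrt{t/2}\,\|e^{tA}x\|\le\|y\|_{L^2}\le\frac{2d}{a}\cdot\frac\pi t\sqrt{t/2}\,\|x\|.$$

(d) Both $\|e^{tA}G\|_F^2$ and $\|Je^{tA}\|_F^2$ are at most $-\frac d{dt}\|e^{tA}\|_F^2$. Each therefore has integral at most $d$. Now use $\|Je^{tA}G\|\le\|Je^{tA/2}\|_F\|e^{tA/2}G\|_F$ and the Cauchy–Schwarz inequality. ∎

*Proof of Lemma 2.* By John's theorem [18], every symmetric convex body in $\mathbb R^d$ lies between $\mathcal B$ and $\sqrt d\,\mathcal B$ in suitable coordinates. Apply it to $\mathcal V$ and to $\mathcal U$. Since $p\le n$, every initial state in $\mathcal B$ then has a trajectory $w=(x,u)$ with $\|w(t)\|^2\le2n$ for all $t$.

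Put $E=[I\ \ 0]$ and $D=[A\ \ B]$. We claim that there is a matrix $\Omega\succeq0$ with
$$\operatorname{tr}\Omega\le9n^4,\qquad E\Omega E^T\succeq I,\qquad D\Omega E^T+E\Omega D^T\preceq0. \tag{16}$$
Suppose not. Strict separation of a compact convex set from a closed convex cone gives $X,Y\succeq0$ such that
$$\operatorname{tr}\big[Y(E\Omega E^T-I)\big]-\operatorname{tr}\big[X(D\Omega E^T+E\Omega D^T)\big]<0$$
for all $\Omega\succeq0$ of trace at most $9n^4$. Taking $\Omega=0$ shows that $\operatorname{tr}Y>0$. Scale $X$ and $Y$ so that $\operatorname{tr}Y=9n^4$. Taking $\Omega$ of rank one and trace $9n^4$ gives
$$x^TYx-2x^TX(Ax+Bu)<\|x\|^2+\|u\|^2\qquad\text{for }(x,u)\ne0.$$
The inequality is strict, so we may perturb $X$ to be positive definite. The choice $u=-B^TXx$ then gives
$$Y\preceq H:=XA+A^TX+I-XBB^TX.$$

Define
$$Z=X^{1/2}AX^{-1/2}+X^{-1},\qquad G=[-X^{-1/2}\ \ X^{1/2}B],\qquad J=H^{1/2}X^{-1/2}.$$
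Then $Z+Z^T=GG^T+J^TJ\succ0$. Along any trajectory, $\xi=X^{1/2}x$ satisfies $\dot\xi=Z\xi+Gw$. If the trajectory is bounded, then $\xi(0)=-\int_0^\infty e^{-tZ}Gw(t)\,dt$. Applying Lemma 1(d) to $-Z$, we obtain for every $x\in\mathcal B$
$$x^TYx\le\|JX^{1/2}x\|^2\le(2n)^2\cdot2n.$$
Thus $\operatorname{tr}Y\le8n^4$, a contradiction. This proves (16).

Partition $\Omega$ according to $(x,u)$, and put $\Sigma=\Omega_{11}$ and $F=\Omega_{21}\Sigma^{-1}$. By (16) and a Schur complement,
$$(A+BF)\Sigma+\Sigma(A+BF)^T\preceq0,\qquad\begin{bmatrix}I\\F\end{bmatrix}\Sigma\begin{bmatrix}I\\F\end{bmatrix}^T\preceq\Omega.$$
On the ellipsoid $\mathcal E=(3n^2)^{-1}\Sigma^{1/2}\mathcal B$ we therefore have $\|(x,Fx)\|\le1$. Hence $\mathcal E\subseteq\mathcal V\subseteq\mathcal K$ and $F\mathcal E\subseteq\mathcal U$. Since $\Sigma\succeq I$, we also have $\mathcal V\subseteq\sqrt n\,\mathcal B\subseteq3n^{5/2}\mathcal E$. In coordinates in which $\mathcal E$ is the unit ball, $A+BF$ is dissipative. ∎
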